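# Copositivity, Symmetry and the Complexity of Complementarity Problems With a Fixed Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**
We fix a rational square matrix $Q$ and study the complementarity problems obtained by coupling $Q$ with an arbitrary linear program. Deciding solvability is a linear feasibility problem if $Q$ is copositive and $Q^\top u$ is a nonpositive multiple of $Qu$ at every nonnegative zero $u$ of its quadratic form. For every other $Q$ it is NP-complete. In the first case, the cost of finding a solution depends on a nonsymmetric version $\lambda_2(Q)$ of the second smallest eigenvalue. If $\lambda_2(Q)>0$, a solution can be found in polynomial time. If $\lambda_2(Q)<0$, the problem is CLS-complete for symmetric $Q$ and PPAD-complete for nonsymmetric $Q$. Part of the case $\lambda_2(Q)=0$ remains open. In particular, an arbitrarily small skew-symmetric perturbation can turn a CLS-complete problem into a polynomial one. The algorithm rests on a new method for fixed points of planar maps.

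**Keywords** Linear complementarity · Nonsymmetric copositive matrices · Copositive-plus matrices · Fixed points · PPAD · CLS

**Mathematics Subject Classification (2010)** 15B48 · 90C33 · 68Q17

## 1 Introduction

Copositive-plus matrices entered optimization through Lemke's theorem [18]: a linear complementarity problem (LCP) with such a matrix is solvable as soon as it is feasible. Larger classes with this property were found by Eaves [11], Gowda [15] and others, see [9, 10]. The LCP is polynomially solvable for positive-semidefinite matrices [17] and NP-complete in general [7]. For several classes which Lemke's method can process, it is complete for PPAD, the complexity class of Brouwer fixed points [1]. Symmetry leads to a subclass: computing a KKT point of a quadratic program over a box is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$, the class of gradient descent [13, 14].

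Bomze and Dür [5] recently examined what changes in the theory of matrix cones when symmetry is dropped, with the LCP as a motivation. They point out that there are two different definitions of a nonsymmetric copositive-plus matrix. We pursue their question for complementarity problems, one matrix at a time.

Fix $Q\in\mathbb R^{n\times n}$. An instance of the problem $\mathrm{VI}(Q)$ consists of an integer $m\ge0$, a polyhedron $P=\{z\in\mathbb R^{n+m}_+:Bz\ge b\}$ and a vector $c$. With $A:=Q\oplus O_m$, we look for $z\in P$ such that
$$(Az+c)^\top(z'-z)\ge0\quad\text{for all }z'\in P.\tag{1}$$
By linear programming duality, this is the LCP
$$0\le\begin{bmatrix}z\\ v\end{bmatrix}\perp\begin{bmatrix}A&-B^\top\\ B&O\end{bmatrix}\begin{bmatrix}z\\ v\end{bmatrix}+\begin{bmatrix}c\\-b\end{bmatrix}\ge0.\tag{2}$$
For $Q=O$ we obtain linear programming, and for symmetric $Q$ the KKT systems of quadratic programs with Hessian $A$. The instance is *feasible* if the inequalities in (2) are consistent. Equivalently, some $z\in P$ satisfies $(Az+c)^\top u\ge0$ for all recession directions $u$ of $P$.

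We first determine all $Q$ for which every feasible instance is solvable, and call them weakly copositive-plus. This class differs from both classes discussed in [5]. For every rational $Q$ outside it, deciding solvability is NP-complete.

Next, we ask how hard it is to find a solution for a fixed rational, weakly copositive-plus $Q$. We define a number $\lambda_2(Q)$ by restricting the Courant–Fischer formula to the planes on which $Q$ is symmetric. The problem is polynomial if $\lambda_2(Q)>0$. If $\lambda_2(Q)<0$, it is CLS-complete for symmetric $Q$ and PPAD-complete for nonsymmetric $Q$. We leave open only those nonsymmetric matrices with $\lambda_2(Q)=0$ whose symmetric part has two negative eigenvalues. For matrix classes closed under direct sums, the classification is complete.

The closest earlier results count negative eigenvalues or ranks. Global quadratic optimization is NP-hard with one negative eigenvalue [22], and computing KKT points over a box is CLS-complete with two [8]. Games of rank one can be solved by bisection [2, 21], while Mehta [20] proved PPAD-hardness for bimatrix games of rank three. These results do not classify individual matrices, and the spectrum of the symmetric part turns out not to be the relevant invariant. In Example 4.6, one symmetric part gives a polynomial, a CLS-complete and a PPAD-complete problem.

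The polynomial case requires a new algorithm. Approximating a fixed point of a planar Lipschitz map needs, in general, a number of evaluations exponential in the number of digits [16]. We show that polynomially many suffice for bounded maps whose Jacobians lie in a fixed compact convex set which omits the identity matrix.

**Notation** We write $\overline Q:=\frac12(Q+Q^\top)$, and call $Q$ copositive or positive-semidefinite if $\overline Q$ is. A *zero* of $Q$ is a vector $u\ge0$ with $u^\top Qu=0$. The all-ones vector is $e$, the unit vectors are $e_i$, and $J:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Unmarked norms are Euclidean or spectral. In statements on complexity, all data are rational and encoded in binary.

An instance is *bounded* if $P$ is a nonempty polytope, and $\mathrm{VI}_b(Q)$ denotes the problem restricted to such instances. They are always solvable. Their sign constraints are immaterial, since a translation of $P$ can be compensated in $c$. An *LP-function* is a convex function
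$$g(x)=\min\{\ell(x,y):(x,y)\in P\},$$
given by an affine function $\ell$ and the inequalities of a polytope $P$, with $\min\emptyset=+\infty$. Sums and maxima of LP-functions are LP-functions. In these terms, $\mathrm{VI}_b(Q)$ asks for $x$ with
$$0\in Qx+\partial g(x).$$

We will use the following standard facts. They also hold if $Q$ is part of the input.

**Lemma 1.1**

(a) *Let $R=T^\top QT$. Consider an instance of $\mathrm{VI}(R)$ in the variables $(\xi,y)$, and a vector $x_0$ with $x_0+T\xi\ge0$ on $P$. Then the instance can be rewritten as one of $\mathrm{VI}(Q)$, preserving solutions and feasibility. In particular, $\mathrm{VI}_b(R)$ reduces to $\mathrm{VI}_b(Q)$.*

(b) *Given an instance, one can compute in polynomial time an $\eta>0$ such that a solution for any $c'$ with $\|c'-c\|_\infty\le\eta$ can be converted in polynomial time into a solution for $c$.*

(c) *$\mathrm{VI}_b(Q)$ lies in PPAD, and in CLS if $Q$ is symmetric.*

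*Proof* (a) Add the variables $x=x_0+T\xi$ and use the vector $(-Qx_0,c)$. The claim follows from $(Qx-Qx_0)^\top T\xi'=(R\xi)^\top\xi'$ for all $\xi'$.

(b) Compute multipliers $v$ for the given solution and fix its complementarity pattern in (2). Minimizing $\|c'-c\|_\infty$ over all $(z,v,c')$ with this pattern is a linear program. Its value has polynomial encoding length, uniformly in the pattern. So the value is zero if it is at most a suitable $\eta$.

(c) Let $z^+$ be the projection of $z-Az-c$ onto $P$. Finding $z\in P$ with $\|z-z^+\|$ below a given tolerance lies in PPAD [12], and in CLS for symmetric $A$ [13, Theorem 5.1]. The point $z^+$ solves (1) for $c'=c+(A-I)(z-z^+)$, so (b) applies. □

## 2 Existence Results

We call $Q$ *weakly copositive-plus* if $Q$ is copositive and for every zero $u$ there is a $\theta\ge0$ with
$$Q^\top u=-\theta\,Qu.\tag{3}$$
For fixed $\theta\in[0,\infty)$, let $\mathcal{COP}^\theta$ be the class of copositive matrices satisfying (3) with this $\theta$ at all zeros.

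**Remark 2.1** For symmetric $Q$, condition (3) says $Qu=0$, so we recover the usual copositive-plus matrices. Lemke's class is $\mathcal{COP}^1$; this is the definition in [9] and in [5, Remark 4.1]. The definition adopted in [5] requires $Qu=0$ at all zeros. It describes the transposes of the matrices in $\mathcal{COP}^0$ and corresponds to the excluded value $\theta=\infty$. Condition (3) is a scalar relative of the diagonal scaling condition of Eaves [11], and the sufficiency proof below adapts Lemke's ray argument.

Failure of the property can always be seen on two vectors.

**Lemma 2.2** *If $Q$ is not weakly copositive-plus, then there are $u\ge0$ and $d\in\mathbb R^n$ such that*
$$[u,d]^\top Q\,[u,d]=\begin{bmatrix}\gamma&\beta\\ \alpha&\sigma\end{bmatrix}\quad\text{with }\gamma\le0,\ \beta>0,\ \alpha\ge0,\ \sigma<0.$$
*If $Q$ is rational, then $u$ and $d$ can be chosen rational.*

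*Proof* If $Q$ is not copositive, take a rational $u\ge0$ with $u^\top Qu<0$, and $d=-u$.

Otherwise, some zero $u$ satisfies $-Q^\top u\notin\mathbb R_+Qu$. By Farkas' lemma there is a $d$ with $\alpha=d^\top Qu\ge0$ and $\beta=u^\top Qd>0$. Replacing $d$ by $d-su$ preserves $\alpha$ and $\beta$ and lowers $\sigma$ by $s(\alpha+\beta)$. So we can achieve $\sigma<0$.

For rational $Q$, it remains to make this $u$ rational. Let $S$ be its support. By first-order optimality, $u$ lies in the rational polyhedral cone
$$Z=\{x\ge0:\ x_i=0\text{ for }i\notin S,\ (\overline Qx)_i=0\text{ for }i\in S\},$$
which consists of zeros. If $Qu\ne0$, then $-Q^\top x\notin\mathbb R_+Qx$ for all $x$ near $u$, and we take a nearby rational point of $Z$. If $Qu=0$, then $Q^\top u\ne0$, and we take a nearby rational point of $Z\cap\operatorname{Ker}Q$. □

In this situation, let $g$ be an LP-function with domain $[0,1]$. By Lemma 1.1(a), with $T=[u,d]$ and $x_0=\|d\|_\infty e$, the system
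$$0\le\xi_1\perp\gamma\xi_1+\beta(\xi_2-\tfrac12)\ge0,\qquad 0\in\alpha\xi_1+\sigma\xi_2+\partial g(\xi_2)\tag{4}$$
can be written as an instance of $\mathrm{VI}(Q)$. Every solution has $\xi_2\ge\frac12$.

**Theorem 2.3** *Let $Q\in\mathbb R^{n\times n}$. Every feasible instance of $\mathrm{VI}(Q)$ is solvable if and only if $Q$ is weakly copositive-plus. In this case, for rational data, finding a solution or detecting infeasibility reduces to $\mathrm{VI}_b(Q)$ in polynomial time, uniformly in $Q$.*

*Proof* If $Q$ is not weakly copositive-plus, consider (4) with $g(\xi_2)=(1-\sigma)\xi_2$ on $[0,1]$. The point $(0,1)$ shows feasibility. But $\alpha\xi_1+\sigma\xi_2+1-\sigma>0$ forces $\xi_2=0$, so there is no solution.

Now let $Q$, and hence $A$, be weakly copositive-plus. We may assume $P\ne\emptyset$. Consider the nonempty pointed polyhedron $\Pi$ of all $(z,v,\mu,w,s)\ge0$ with
$$w=Az+c-B^\top v+\mu e,\qquad s=Bz-b.$$
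Choose $N$ larger than $e^\top z$ at all vertices of $\Pi$. For rational data, such a bound is computable in polynomial time. Solve the bounded instance over $P\cap\{e^\top z\le N\}$. With its multipliers, the solution gives a point of $\Pi$ satisfying
$$z^\top w=v^\top s=\mu(N-e^\top z)=0.$$
If $\mu=0$, then $z$ solves (1). We show that otherwise the instance is infeasible.

If $\mu>0$, then $e^\top z=N$. So the smallest face of $\Pi$ containing our point has a recession direction $(u,v',\mu',w',s')$ with $u\ne0$. This direction vanishes wherever the point does. Hence $z,u$ are orthogonal to $w,w'$, and $v,v'$ are orthogonal to $s,s'$. We get
$$0=u^\top w'+v'^\top s'=u^\top Au+\mu'e^\top u,$$
so $\mu'=0$ and $u$ is a zero of $A$. Thus $A^\top u=-\theta Au$ with $\theta\ge0$. Moreover, $u^\top(Az+c)=-\mu e^\top u$, and for every $z'\in P$,
$$(z'-z)^\top Au=z'^\top w'+v'^\top(Bz'-b)\ge0.$$
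Therefore
$$u^\top(Az'+c)=-\mu e^\top u-\theta(z'-z)^\top Au<0\quad\text{for all }z'\in P.$$
Since $u$ is a recession direction of $P$, the instance is infeasible. □

**Example 2.4** Put
$$Q_\theta=\begin{bmatrix}0&-\theta\\1&1\end{bmatrix}\ \text{ for }0\le\theta\le1,\qquad Q_\theta=\begin{bmatrix}0&\theta\\-1&1\end{bmatrix}\ \text{ for }\theta>1.$$
These matrices are copositive with zero set $\mathbb R_+e_1$, and $Q_\theta\in\mathcal{COP}^{\theta'}$ if and only if $\theta'=\theta$. The matrix $Q_0^\top$ is copositive-plus in the sense of [5], but it is not weakly copositive-plus.

## 3 A Nonsymmetric Second Eigenvalue

A two-dimensional subspace $V\subseteq\mathbb R^n$ is a *symmetric plane* of $Q$ if $x^\top Qy=y^\top Qx$ for all $x,y\in V$. Define
$$\lambda_2(Q):=\min_{V\text{ symmetric plane}}\ \max\{x^\top Qx:x\in V,\ \|x\|=1\},$$
with value $+\infty$ if there is no such plane. For symmetric $Q$ of order at least two, this is the second smallest eigenvalue. In general,
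$$\lambda_2(Q)\ge\lambda_2(\overline Q)\quad\text{and}\quad\lambda_2(Q+sI)=\lambda_2(Q)+s.$$
Our aim is to solve $\mathrm{VI}_b(Q)$ in polynomial time if $\lambda_2(Q)>0$. We start with the result on fixed points.

**Theorem 3.1** *Let $\mathcal D\subset\mathbb R^{2\times2}$ be compact and convex with $I\notin\mathcal D$. Let $\Phi:\mathbb R^2\to[-1,1]^2$ be a Lipschitz map whose Jacobian lies in $\mathcal D$ almost everywhere, and let $0<\delta<\frac12$. Then a point $p$ with $\|p-\Phi(p)\|\le\delta$ can be found with $O(\log^4(1/\delta))$ evaluations of $\Phi$, where the constant depends only on $\mathcal D$. If $\Phi$ has rational values at rational points, computable in polynomial time, then the algorithm runs in polynomial time.*

*Proof* Put $F(p):=p-\Phi(p)$ and $\ell:=\log(1/\delta)$. All constants below depend only on $\mathcal D$. Let $\Lambda\ge1$ be a power of two bounding $\|I-D\|$ on $\mathcal D$, so that $F$ is $\Lambda$-Lipschitz. By separation, there is a matrix $L$ with
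$$\operatorname{tr}\big(L(I-D)\big)\ge1\quad\text{for all }D\in\mathcal D.\tag{5}$$
The algorithm stops whenever it meets a point with $\|F\|\le\delta$. So we assume $\|F\|>\delta$ at all evaluated points.

Call a segment $[a,b]$ a *step* if
$$2\Lambda\|a-b\|\le\max\{\|F(a)\|,\|F(b)\|\}.$$
Cutting a step into equal parts produces steps. A *walk* is a polygonal path made of steps. The map $F$ sends each step into a disc which misses the origin. Hence the winding number of $F$ along a closed walk can be computed from the values at its vertices.

*Part 1: doubling $\|F\|$.* Let $r=\|F(a)\|>0$. We claim that, for a constant $C_0\ge1$, some curve of length at most $C_0r$ leads from $a$ to a point with $\|F\|\ge3r$, and satisfies $\|F\|\ge r/C_0$ throughout.

Mollifying $\Phi$ keeps its Jacobian in $\mathcal D$ and changes $F$ arbitrarily little. So it suffices to prove the claim for smooth $\Phi$, with $4r$ in place of $3r$. Follow the flow of $\dot p=LF(p)$ from the disc of radius $r/(2\Lambda)$ around $a$. By (5) and Liouville's formula, the area of this disc grows at least by the factor $\exp(\tau)$ in time $\tau$. If $\|F\|\le4r$ on all these trajectories up to time $\tau$, they stay within $r/(2\Lambda)+4\|L\|r\tau$ of $a$. Then
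$$\exp(\tau)\le(1+8\Lambda\|L\|\tau)^2,$$
which is false for a suitable constant $\tau$.

So some trajectory reaches $\|F\|=4r$ by time $\tau$, after a length of at most $4\|L\|r\tau$. Along it we have $\|\frac{d}{dt}F\|\le\Lambda\|L\|\,\|F\|$, and hence $\|F\|\ge\frac r2\exp(-\Lambda\|L\|\tau)$. Joining $a$ to its starting point proves the claim.

Now take a power of two $\zeta$ between $r/(16\Lambda C_0)$ and $r/(8\Lambda C_0)$. Sample the curve at distances at most $\zeta$, and round all samples except $a$ to $\zeta\mathbb Z^2$. Consecutive points are within $3\zeta$ of each other and have $\|F\|\ge7r/(8C_0)$. So they form a walk, which ends at a point with $\|F\|\ge2r$. Only $O(1)$ lattice points lie within $(C_0+1)r$ of $a$. Exhaustive search among them finds such a walk, with $O(1)$ steps and evaluations.

*Part 2: joining two points.* Let $s\le1$ be a power of two, and let $\|a-b\|\le s$. We construct a walk from $a$ to $b$ which has $O(\ell)$ steps and stays within $O(s)$ of $a$, using $O(\ell^2)$ evaluations.

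Starting from a point $p\in[a,b]$, repeat Part 1 as long as $\|F\|<s$. Then take one more step, to a nearest point of the lattice $\frac{s}{2\Lambda}\mathbb Z^2$. Call this point the *label* of $p$. The walk from $p$ to its label has $O(\ell)$ steps. It stays within $O(s)$ of $p$, because the successive values of $r$ grow geometrically and are below $s$. In particular, only $O(1)$ different labels can occur.

Divide $[a,b]$ implicitly into $2^{O(\ell)}$ equal pieces of length at most $\delta/(2\Lambda)$. Maintain the set $\mathcal L$ of labels already joined to $a$, starting with the label of $a$. While the label of $b$ is not in $\mathcal L$, bisection finds consecutive division points $p,p'$ such that the label of $p$ is in $\mathcal L$ and the label of $p'$ is not. Since $[p,p']$ is a step, these two labels are joined by a walk, and we enlarge $\mathcal L$. This happens $O(1)$ times, each time at the cost of $O(\ell)$ label computations.

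*Part 3: shrinking a closed walk.* We maintain a closed walk with nonzero winding number and $O(\ell)$ steps, contained in a disc of radius $\rho$. Initially we subdivide the boundary of $[-4,4]^2$, which has winding number one, and take $\rho=6$.

Let $s$ be a power of two comparable to a small constant multiple of $\rho$. Subdivide each step into $O(1)$ steps of length at most $s$. Let $p_i$ be the resulting vertices and $\hat p_i$ nearest points of $s\mathbb Z^2$. All $\hat p_i$ lie in a lattice square $\Sigma$ with $O(1)$ cells. By Part 2, join each $p_i$ to $\hat p_i$, and replace each lattice edge of $\Sigma$ by a fixed walk between its endpoints.

The points $\hat p_i$ and $\hat p_{i+1}$ are connected by at most four lattice edges of $\Sigma$. So for each $i$ we obtain a closed walk
$$p_i\to p_{i+1}\to\hat p_{i+1}\to\hat p_i\to p_i.$$
We also obtain one closed walk from the boundary of each cell of $\Sigma$. Every closed lattice path in $\Sigma$ is an integer combination of cell boundaries. Hence the old winding number is an integer combination of the winding numbers of these new walks, and one of them is nonzero.

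That walk consists of at most one old step and six walks from Part 2. Thus it has $O(\ell)$ steps, with a constant independent of the round. It lies in a disc of radius $O(s)$, which is at most $\rho/2$ for a suitable choice of $s/\rho$. One round costs $O(\ell^3)$ evaluations.

A disc containing a closed walk with nonzero winding number contains a point where $F$ vanishes. So $\|F\|\le2\Lambda\rho$ on the disc, and the algorithm stops within $O(\ell)$ rounds. If all subdivisions are dyadic, each round adds $O(\ell)$ bits to the coordinates. This proves the last assertion. □

To apply the theorem, we need a normal form.

**Lemma 3.2** *If $\lambda_2(Q)>0>\lambda_2(\overline Q)$, then there is an invertible real matrix $T$ with*
$$T^\top QT=(-I_2+\omega J)\oplus(I_{n-2}+W_+),$$
*where $W_+$ is skew-symmetric and $\|W_+\|<\omega$. For $n=2$, the second block is absent and we put $\|W_+\|=0$.*

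*Proof* Put $W:=Q-\overline Q$. A skew-symmetric form on a three-dimensional space is singular, so every three-dimensional subspace contains a symmetric plane. Hence the quadratic form takes a positive value on every such subspace. Thus $\overline Q$ has two negative and $n-2$ positive eigenvalues.

The planes on which the quadratic form is nonpositive form a compact set, and none of them is symmetric. So for every basis $v_1,v_2$ of such a plane, $|v_1^\top Wv_2|$ is at least a positive constant times the product of the singular values of $[v_1,v_2]$.

Consider the closed set of pairs with $[v_1,v_2]^\top\overline Q[v_1,v_2]=-I_2$. On this set, both singular values are at least $\|\overline Q\|^{-1/2}$. Hence $|v_1^\top Wv_2|$ is coercive there and attains a minimum $\omega>0$. Choose a minimizer with $v_1^\top Wv_2=\omega$.

Let $v$ be $\overline Q$-orthogonal to $v_1$ and $v_2$. Replacing $v_1$ by $(v_1+sv)/\sqrt{1-s^2v^\top Qv}$ and differentiating at $s=0$ gives $v^\top Wv_2=0$. Likewise $v^\top Wv_1=0$. Completing $v_1,v_2$ by a $\overline Q$-orthonormal basis of their complement gives the block form.

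Suppose $\kappa:=\|W_+\|\ge\omega$. Then the complement contains $\overline Q$-orthonormal vectors $w_1,w_2$ with $w_1^\top Ww_2=-\kappa$. The vectors $v_i+\sqrt{\omega/\kappa}\,w_i$ span a symmetric plane on which the form is nonpositive, a contradiction. □

**Theorem 3.3** *Fix a rational matrix $Q$ with $\lambda_2(Q)>0$ or $\lambda_2(\overline Q)\ge0$. Then $\mathrm{VI}_b(Q)$ can be solved exactly in polynomial time.*

*Proof* Instances with a positive-semidefinite matrix give monotone LCPs (2), which are polynomially solvable [17].

*Case 1: $\lambda_2(\overline Q)\ge0$.* Here we use bisection, as in [2, 21]. We may assume that $v^\top Qv<0$ for some rational $v$. With $a=\overline Qv$ and $\gamma=1/|v^\top Qv|$, the matrix $Q+\gamma aa^\top$ is positive-semidefinite. Indeed, its symmetric part annihilates $v$, and its form agrees with that of $Q$ on $a^\perp$, where the latter is nonnegative.

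For rational $s$, compute $x(s)$ with
$$\gamma sa\in(Q+\gamma aa^\top)x(s)+\partial g(x(s)).$$
Monotonicity gives $a^\top x(s)\le a^\top x(s')$ for $s<s'$. Starting from bounds for $a^\top x$ on the domain of $g$, bisection maintains
$$s\le a^\top x(s)\le a^\top x(s')\le s'.$$
Since $\gamma(s-a^\top x(s))a\in Qx(s)+\partial g(x(s))$, Lemma 1.1(b) applies after polynomially many iterations.

*Case 2: $\lambda_2(Q)>0>\lambda_2(\overline Q)$.* Take $T$ from Lemma 3.2 and put
$$R=T^\top QT,\qquad C=[I_2,O],\qquad K=2I_2-\omega J,\qquad M=R+C^\top KC.$$
Thus $M=I_2\oplus(I+W_+)$. Define
$$\mathcal X(M):=\{X\in\mathbb R^{n\times2}:X^\top(C^\top-MX)\text{ is symmetric and positive-semidefinite}\}.$$
We claim that
$$I\notin\operatorname{conv}\{KCX:X\in\mathcal X(M)\}.\tag{6}$$

Split $X\in\mathcal X(M)$ into $X_1=CX$ and the remaining block $X_2$. Write $X_1$ as $aI+bJ$ plus a symmetric matrix of trace zero. We have
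$$X^\top(C^\top-MX)=X_1^\top-X_1^\top X_1-X_2^\top X_2-X_2^\top W_+X_2.$$
Its skew-symmetric part vanishes, so $|b|\le\frac12\|W_+\|\,\|X_2\|_F^2$. Its trace is nonnegative, so $\|X_2\|_F^2\le2(a-a^2-b^2)$. Hence
$$|b|\le\|W_+\|\,(a-a^2-b^2),$$
which is a convex condition on $X_1$. The matrix $K^{-1}=(2I+\omega J)/(4+\omega^2)$ violates it, because there $b=\omega(a-a^2-b^2)>0$. This proves (6).

The set $\mathcal X(M)$ has a closed graph in $M$. It is locally uniformly bounded as long as $\overline M$ is positive-definite, since $\operatorname{tr}(X^\top MX)\le\operatorname{tr}(CX)$ on it. So (6) survives small changes of $T$ and $K$. We replace these by nearby rational matrices and redefine $R$ and $M$ accordingly, keeping $\overline M$ positive-definite. Let $\mathcal D$ be the compact convex set in (6). It depends only on $Q$. By Lemma 1.1(a), it suffices to solve $0\in Rx+\partial g(x)$.

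For $p\in\mathbb R^2$, let $x(p)$ be the solution of
$$y(p):=C^\top p-Mx(p)\in\partial g(x(p)).$$
By strong monotonicity, $x(p)$ is unique and Lipschitz in $p$, and it is computable in polynomial time. It is piecewise affine, since its graph is a finite union of polyhedra.

Consider an open ball on which $x$ is affine, with Jacobian $X$. There $X^\top y(p)$ is a subgradient of the convex function $g(x(p))$, and it is affine in $p$. So this function is quadratic with Hessian $X^\top(C^\top-MX)$, which shows $X\in\mathcal X(M)$.

Consequently $\Phi(p):=KCx(p)$ has its Jacobian in $\mathcal D$ almost everywhere. Its values are bounded by a number $N$ of polynomial encoding length. Apply Theorem 3.1 to $p\mapsto\Phi(Np)/N$. This gives, in polynomial time, a point $p$ with $\|p-\Phi(p)\|$ below the threshold of Lemma 1.1(b). Since
$$C^\top(p-\Phi(p))\in Rx(p)+\partial g(x(p)),$$
that lemma yields an exact solution. □

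## 4 Hardness Results

All three hardness proofs use one construction: an LP-function can imitate a convex quadratic plus a small multiple of any efficiently computable smooth function. We begin with the approximation of a square by repeated folding, which goes back to [4, 23]. Its connection with Gray codes is used in [3]. We need a version which reads off digits without integer variables.

Let $1\le r\le j$ be integers and $\Gamma\ge2^r$. Consider the polytope of all $u_0,\dots,u_j,b_1,\dots,b_r\in[0,1]$ with
$$\begin{aligned}&s_i:=2u_{i-1}-u_i\ge0,\qquad s_i':=2-2u_{i-1}-u_i\ge0&&(1\le i\le j),\\&b_i\le\Gamma s_i,\qquad1-b_i\le\Gamma s_i'&&(1\le i\le r).\end{aligned}\tag{7}$$
Iterating $4(u_{i-1}-u_{i-1}^2)=s_is_i'+u_i+(u_i-u_i^2)$ gives
$$u_0-\sum_{i=1}^j4^{-i}u_i=u_0^2+E,\qquad E:=\sum_{i=1}^j4^{-i}s_is_i'+4^{-j}u_j(1-u_j)\ge0.\tag{8}$$

The orbit $u_0^*=u_0$, $u_i^*=\min\{2u_{i-1}^*,2-2u_{i-1}^*\}$ satisfies the first line of (7) with $E\le4^{-j}$. So that line alone yields an LP-function within $4^{-j}$ of $u_0^2$. By summing squares, every rational convex quadratic on a box is within $\delta$ of an LP-function of size polynomial in the data and $\log(1/\delta)$.

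Put $b_i^*=1$ if $u_{i-1}^*>\frac12$, and $b_i^*=0$ otherwise. The string $b^*\in\{0,1\}^r$ is constant on each open dyadic interval of length $2^{-r}$. It is the Gray code of the interval, and this coding is bijective.

**Lemma 4.1**

(a) *Every $u_0\in[0,1]$ extends to a point of (7) with binary $b$ and $E\le\Gamma^{-2}+4^{-j}$.*

(b) *Let $u_0$ lie in the middle half of a dyadic interval of length $2^{-r}$. Then $(u^*,b^*)$ satisfies (7). Moreover, every point of (7) with this $u_0$ satisfies $\|b-b^*\|_\infty\le64^{r+1}\Gamma E$.*

*Proof* (a) Take $u_i=\min\{2u_{i-1},2-2u_{i-1},1-1/\Gamma\}$. Then $s_i+s_i'\ge2/\Gamma$, so a binary choice of $b_i$ is feasible. Either $s_is_i'=0$, or $s_i+s_i'=2/\Gamma$ and $s_is_i'\le\Gamma^{-2}$.

(b) Put $\kappa=2^{-r-2}$. Then $|u_{i-1}^*-\frac12|\ge\kappa$ for $i\le r$. Since $s_i-s_i'=4(u_{i-1}-\frac12)$ and $4\kappa\Gamma\ge1$, the point $(u^*,b^*)$ is feasible.

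For any feasible point and $i\le r$, we have $s_is_i'\le4^rE$. So $u_i$ differs from $\min\{2u_{i-1},2-2u_{i-1}\}$ by at most $2^r\sqrt E$. By induction, $|u_i-u_i^*|\le4^r\sqrt E$ for $i\le r$.

If $4^r\sqrt E>\kappa/2$, then $64^{r+1}E>1$ and the claim is trivial. Otherwise, $b_i^*=0$ implies $s_i'\ge2\kappa$, and hence
$$b_i\le\Gamma s_i\le\frac{4^r\Gamma E}{2\kappa}\le64^{r+1}\Gamma E.$$
The case $b_i^*=1$ is symmetric. □

Let $\mathcal N(x)$ denote the outward normal cone of $[0,1]^k$ at $x$. The next proof takes a maximum of local models over shifted grids, an idea from the mesa construction in [14].

**Theorem 4.2** *Fix a rational symmetric positive-definite $k\times k$ matrix $H$. Suppose we are given $\varepsilon\in(0,1)$, $L\in\mathbb N$ and a function $f:[0,1]^k\to\mathbb R$ with $L$-Lipschitz gradient, such that $f$ and $\nabla f$ can be evaluated at rational points in polynomial time. Then one can construct in polynomial time a number $t\in(0,\varepsilon]$ and an LP-function $g$ with domain $[0,1]^k$ such that*
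$$\partial g(x)\subseteq Hx+t\big(\nabla f(x)+[-\varepsilon,\varepsilon]^k+\mathcal N(x)\big)\quad\text{for all }x\in[0,1]^k.\tag{9}$$

*Proof* Constants in $O(\cdot)$ depend only on $k$. Let $h$ be a power of two comparable to a sufficiently small constant multiple of $\varepsilon/L$. Put $G=h\mathbb Z^k\cap[0,1]^k$, and let $U$ be the set of points within distance $h$ of the cube.

*Local models.* For $p\in G$, let $\alpha_p$ and $\beta_p$ be dyadic roundings of $f(p)$ and $\nabla f(p)$, with errors at most $Lh^2$ and $Lh$. Define
$$m_p(x)=\alpha_p+\beta_p^\top(x-p)-L\|x-p\|^2,\qquad\varphi=\max_{p\in G}m_p.$$
The function $a_p(x):=m_p(x)+L\|x\|^2$ is affine.

For $x\in U$, choose $p_0\in G$ at distance $O(h)$ from $x$. Taylor's inequality between $p$ and $p_0$, together with the Lipschitz bound on $\nabla f$, gives
$$m_p(x)-m_{p_0}(x)\le-\tfrac L2\|x-p\|^2+O\big(Lh(\|x-p\|+h)\big).$$
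So there is a power of two $D$, depending only on $k$, such that
$$m_p(x)\le\varphi(x)-Lh^2\quad\text{if }x\in U\text{ and }\|x-p\|\ge Dh.\tag{10}$$
We may assume $4Dh\le1$.

*One residue class.* Split $G$ into its $O(1)$ residue classes modulo $4Dh$, and consider one class $\Omega$. Its points are centres of tiles in a tiling of $\mathbb R^k$ by cubes of side $4Dh$. Choose a corner $o\in[-2,-1]^k$ of this tiling. For $x\in[-1,2]^k$ and each coordinate $i$, take a copy of (7) with
$$u_0=(x_i-o_i)/4,\qquad2^{-r}=Dh.$$
The parameters $\Gamma$ and $j$ will be chosen below. Let $E$ now denote the sum of the $k$ error terms. By (8), $\|x\|^2+16E$ is an affine function of the variables.

A binary string of length $kr$ encodes a tile. Associate with it the centre $p$ of that tile if this lies in $\Omega$, and a fixed $p\in\Omega$ otherwise. We can construct a Boolean circuit of polynomial size, with NOT and AND gates, which maps the string to the binary digits of the coefficients of $a_p$.

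Feed the variables $b$ of (7) into the linear relaxation of this circuit. A NOT gate maps $y$ to $1-y$. An AND gate with inputs $y,y'$ has an output $y''$ subject to McCormick's inequalities [19]
$$\max\{0,y+y'-1\}\le y''\le\min\{y,y'\}.$$
Use the same inequalities for the products of the output digits with the variables $u_0$. Summing with the binary weights gives an affine expression $w$ which represents $a_p(x)$.

Each gate at most doubles the error. So if $b$ is within $\epsilon$, in the maximum norm, of a binary string associated with $p$, then
$$|w-a_p(x)|\le C\epsilon.$$
Here $C\ge1$ has polynomial encoding length and does not depend on $\Gamma$ or $j$.

Put $K=64^{r+1}C\Gamma$, and choose $\Gamma\ge2^r$ so large that $16kK\Gamma^{-2}\le Lh^2$. Let $g_\Omega(x)$ be the minimum of
$$K(\|x\|^2+16E)+w$$
over all auxiliary variables. This is an LP-function. Put $\delta_j=16kK4^{-j}$, and let $x\in U$.

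If $\|x-p\|<Dh$ for some $p\in\Omega$, then Lemma 4.1(b) applies to each coordinate. It gives $w\ge a_p(x)-KE$ at every feasible point, and hence
$$0\le g_\Omega(x)-K\|x\|^2-a_p(x)\le\delta_j.$$
If there is no such $p$, then Lemma 4.1(a), the choice of $\Gamma$ and (10) give
$$g_\Omega(x)\le(K+L)\|x\|^2+\varphi(x)+\delta_j.$$

*Assembling the classes.* By (10), the maximum defining $\varphi(x)$ is attained at a point $p$ with $\|x-p\|<Dh$. Therefore
$$0\le\max_\Omega g_\Omega(x)-(K+L)\|x\|^2-\varphi(x)\le\delta_j\quad\text{on }U.$$
Choose $t\in(0,\varepsilon]$ such that $\frac12x^\top Hx-t(K+L)\|x\|^2$ is convex. Add an LP-approximation of this quadratic to $t\max_\Omega g_\Omega$. Since $K$ and $t$ do not depend on $j$, we obtain for any prescribed $\delta>0$ an LP-function $\tilde g$ on $[-1,2]^k$ with
$$|\tilde g(x)-\tfrac12x^\top Hx-t\varphi(x)|\le\delta\quad\text{on }U.$$
Its size is polynomial in the input and $\log(1/\delta)$.

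*Subgradients.* Let $x\in[0,1]^k$ and $\xi\in\partial\tilde g(x)$. Take $v=\pm e_i$ and $0<\rho\le h$, and let $p$ attain $\varphi(x+\rho v)$. Then $\|x-p\|=O(h)$, so concavity of $m_p$ gives
$$\varphi(x+\rho v)-\varphi(x)\le\rho v^\top\nabla m_p(x)\le\rho v^\top\nabla f(x)+O(Lh\rho).$$
With $\rho v^\top\xi\le\tilde g(x+\rho v)-\tilde g(x)$, we obtain
$$v^\top\big(\xi-Hx-t\nabla f(x)\big)\le O(tLh)+\tfrac12\|H\|\rho+2\delta/\rho.$$
The first term is at most $t\varepsilon/2$ by the choice of $h$. Choose $\rho$, and then $\delta$, so that the other two sum to at most $t\varepsilon/2$. The restriction $g$ of $\tilde g$ to $[0,1]^k$ satisfies (9). □

**Theorem 4.3** *If the fixed rational matrix $Q$ is not weakly copositive-plus, then deciding solvability of $\mathrm{VI}(Q)$ is NP-complete.*

*Proof* For membership in NP, guess the complementarity pattern in (2) and solve a linear system.

For hardness, take a Boolean formula in $r$ variables. Divide $[\frac12,1]$ into intervals of length $h=2^{-r-1}$, one for each assignment. On an interval $[a,a+h]$ belonging to a satisfying assignment, put
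$$f(a+sh)=a+sh+16h\,s^2(1-s)^2\qquad(0\le s\le1).$$
Elsewhere on $[0,1]$, put $f(x)=x$. Then $f'$ is Lipschitz with constant $32/h$. Take the numbers from Lemma 2.2, apply Theorem 4.2 with $H=(-\sigma)$ and $\varepsilon=\frac12$, and consider the instance (4).

If the formula is unsatisfiable, then $f'=1$. For $\xi_2\ge\frac12$, all elements of $\sigma\xi_2+\partial g(\xi_2)$ are then positive by (9). Since $\alpha\xi_1\ge0$, there is no solution.

If the formula is satisfiable, then $f'(x_0)=-2$ for some $x_0\in(\frac12,1)$, corresponding to $s=\frac34$. By (9), the function $g(x)+\frac\sigma2x^2$ has a negative right derivative at $x_0$. So its minimum over $[x_0,1]$ is attained at a point $\xi_2>x_0$, and $0\in\sigma\xi_2+\partial g(\xi_2)$. Then $(0,\xi_2)$ solves (4). □

For the search problems, we reduce from the following two known results.

- Given $\varepsilon$, $L$ and a function $f$ on $[0,1]^2$ as in Theorem 4.2, it is CLS-hard to find $x$ with $0\in\nabla f(x)+[-\varepsilon,\varepsilon]^2+\mathcal N(x)$, see [13, Theorems 4.1 and 5.1].
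- Given $\delta$, $\Lambda$ and a polynomial-time computable map $\Phi:[0,1]^2\to[0,1]^2$ which is $\Lambda$-Lipschitz in the maximum norm, it is PPAD-hard to find $x$ with $\|x-\Phi(x)\|_\infty\le\delta$, see [6] and [20, Sections 3 and 5].

**Theorem 4.4** *Fix a rational matrix $Q$ with $\lambda_2(Q)<0$. Then $\mathrm{VI}_b(Q)$ is CLS-complete if $Q$ is symmetric, and PPAD-complete otherwise.*

*Proof* Membership is Lemma 1.1(c).

If $Q$ is symmetric, choose a rational $n\times2$ matrix $T$ such that $H=-T^\top QT$ is positive-definite. With $g$ from Theorem 4.2, every solution of $0\in-Hx+\partial g(x)$ solves the first problem above. Lemma 1.1(a) gives CLS-hardness.

Now let $W=Q-\overline Q\ne O$. Let $v_1,v_2$ span a symmetric plane $V$ on which the form is negative-definite. We may assume $Wv_2\ne0$. Indeed, if $WV=\{0\}$, we can perturb $v_2$, and the plane stays symmetric because $Wv_1=0$. Approximating first $v_2$, and then $v_1$ within $(Wv_2)^\perp$, makes both vectors rational.

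Choose a rational $v_3$ with $\omega:=v_2^\top Wv_3\ne0$. The following operations, in this order, leave $\omega$ unchanged. Subtract an element of $V$ from $v_3$ to make it $\overline Q$-orthogonal to $V$. Subtract a multiple of $v_2$ from $v_1$ to obtain $v_1^\top Wv_3=0$. Subtract a multiple of $v_1$ from $v_2$ to obtain $v_1^\top\overline Qv_2=0$. For $T=[v_1,v_2,v_3]$ we then have
$$R:=T^\top QT=\begin{bmatrix}-d_1&0&0\\0&-d_2&\omega\\0&-\omega&d_3\end{bmatrix},\qquad d_1,d_2>0.$$
Fix a rational $\rho>0$ so large that
$$H:=\begin{bmatrix}d_1&0&0\\0&d_2&\omega\\0&\omega&\rho-d_3\end{bmatrix}$$
is positive-definite. The first two columns of $R+H$ vanish, and the third is $q:=(0,2\omega,\rho)^\top$.

Given $\Phi$, $\Lambda$ and $\delta$, take a grid of mesh $1/N$ on $[0,1]^2$ with $(1+\Lambda)/N\le\delta$. At a grid point $p$, put $s_i(p)=1$ if $p_i>\Phi_i(p)$ or $p_i=1$, and $s_i(p)=-1$ otherwise. Thus $s_i(p)(p_i-\Phi_i(p))\ge0$.

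Extend $s_1,s_2$ to each cell by tensor-product interpolation, with the weights $3\tau^2-2\tau^3$ and $1-3\tau^2+2\tau^3$ in each local coordinate $\tau$. The extensions take values in $[-1,1]$. Their partial derivatives are bounded by $3N$, and their gradients are Lipschitz with constant $O(N^2)$. Also, $s_i=-1$ where $x_i=0$, and $s_i=1$ where $x_i=1$. If neither $s_1$ nor $s_2$ is constant on a cell, then each component of $x-\Phi(x)$ vanishes somewhere in that cell. Every point of such a cell solves the fixed point problem.

Put $\Gamma=3N+1$ and $\mu=x_3-\frac12$, and apply Theorem 4.2 to
$$f(x)=x_1s_1(x_1,x_2)-\frac{\rho\Gamma}{2\omega}\,\mu\,s_2(x_1,x_2),$$
with $\varepsilon$ a sufficiently small constant multiple of $N^{-3}$. Let $x$ solve $0\in Rx-\frac12q+\partial g(x)$. By (9),
$$\mu q+t\big(\nabla f(x)+r+w\big)=0,\qquad\|r\|_\infty\le\varepsilon,\quad w\in\mathcal N(x).$$
Since $w_3\mu\ge0$ and $t\le\varepsilon$, the third equation gives $|\mu|=O(\varepsilon N)$. So $|\mu|<\frac12$, hence $w_3=0$, and
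$$2\omega\mu/t=\Gamma s_2+O(\varepsilon).$$
Substituting into the first two equations produces errors of size $O(\varepsilon N^3)$. By the choice of $\varepsilon$, we get
$$|s_1+x_1\partial_1s_1+w_1|\le\tfrac12,\qquad|\Gamma s_2+x_1\partial_2s_1+w_2|\le\tfrac12.\tag{11}$$

Suppose that $s_i$ is constant on a closed cell containing $(x_1,x_2)$. Then $s_i=\pm1$ and $\nabla s_i=0$ on that cell. The boundary values of $s_i$ imply $s_iw_i\ge0$. So the left-hand side of the $i$th inequality in (11) is at least one, a contradiction. Hence $(x_1,x_2)$ solves the fixed point problem, and Lemma 1.1(a) completes the proof. □

We can now assemble the classification.

**Corollary 4.5** *Fix a rational square matrix $Q$. If $Q$ is not weakly copositive-plus, then solvability of $\mathrm{VI}(Q)$ is NP-complete. Otherwise, solvability is equivalent to feasibility, and finding a solution of a feasible instance is*

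(a) *polynomial if $\lambda_2(Q)>0$ or $\lambda_2(\overline Q)\ge0$,*

(b) *CLS-complete if $\lambda_2(Q)<0$ and $Q=Q^\top$,*

(c) *PPAD-complete if $\lambda_2(Q)<0$ and $Q\ne Q^\top$.*

*Proof* Combine Theorems 2.3, 3.3, 4.3 and 4.4. □

**Example 4.6** For rational $w\in\mathbb R^3$, consider
$$Q=\begin{bmatrix}1&2&2\\2&1&2\\2&2&1\end{bmatrix}+\begin{bmatrix}0&-w_3&w_2\\w_3&0&-w_1\\-w_2&w_1&0\end{bmatrix}.$$
This matrix is strictly copositive, and $\overline Q$ has the eigenvalues $5,-1,-1$. For $w=0$, the problem $\mathrm{VI}(Q)$ is CLS-complete.

For $w\ne0$, the symmetric planes are the planes containing $w$. If $w=\varepsilon e$, then $w^\top Qw>0$, so $\lambda_2(Q)>0$ and the problem is polynomial. If $w=\varepsilon(e_1-e_2)$, then $e^\perp$ is a symmetric plane, so $\lambda_2(Q)=-1$ and the problem is PPAD-complete. Both statements hold for every fixed rational $\varepsilon\ne0$.

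For a class $\mathcal K$ of matrices, let $\mathrm{VI}(\mathcal K)$ be the problem in which $Q$ is part of the input and is promised to lie in $\mathcal K$.

**Corollary 4.7** *Let $\mathcal K$ be a nonempty class of rational square matrices which is closed under direct sums. If $\mathcal K$ is contained in no $\mathcal{COP}^\theta$ with $0\le\theta<\infty$, then solvability of $\mathrm{VI}(\mathcal K)$ is NP-complete. Otherwise, every feasible instance is solvable, and finding a solution is*

(a) *polynomial if all matrices in $\mathcal K$ are positive-semidefinite,*

(b) *CLS-complete if all are symmetric but not all are positive-semidefinite,*

(c) *PPAD-complete in every other case.*

*Proof* Suppose that all members of $\mathcal K$ are weakly copositive-plus. Let $u_i$ be a zero of $Q_i\in\mathcal K$ with $Q_iu_i\ne0$, for $i=1,2$. Then $(u_1,u_2)$ is a zero of $Q_1\oplus Q_2$, so both satisfy (3) with the same $\theta$. Zeros with $Qu=0$ satisfy (3) for every $\theta$. Hence $\mathcal K\subseteq\mathcal{COP}^\theta$ for some $\theta$. The first assertion now follows from Theorem 4.3.

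The upper bounds follow from [17], Theorem 2.3 and Lemma 1.1(c). If $Q_1$ is not positive-semidefinite, then $\lambda_2(Q_1\oplus Q_1\oplus Q_2)<0$ for every $Q_2$. Apply Theorem 4.4, with $Q_2=Q_1$ in (b) and a nonsymmetric $Q_2\in\mathcal K$ in (c). □

In particular, let $\mathcal K$ be such a class of symmetric matrices, and consider the desymmetrized class $\{Q:\overline Q\in\mathcal K\}$ of [5]. Desymmetrization changes the classification in exactly one situation: when all members of $\mathcal K$ are copositive-plus but not all are positive-semidefinite. It then turns a CLS-complete problem into a PPAD-complete one.

**Remark 4.8** Corollary 4.5 does not classify the search problem when $\lambda_2(Q)=0>\lambda_2(\overline Q)$. Such matrices are nonsymmetric, and each line $\{Q+sI:s\in\mathbb R\}$ contains at most one of them. The constant in the running time of Theorem 3.3 depends on $Q$, and we claim no bound which is uniform as $Q$ approaches a symmetric matrix. Finally, our reductions use coefficients of exponential magnitude, so they do not establish hardness for data encoded in unary.
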